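\documentclass{llncs}

\usepackage{latexsym,amssymb}
\usepackage{amsmath}

\newcommand{\lra}{\longrightarrow}
\newcommand{\ra}{\rightarrow}
\newcommand{\fa}{\forall}
\newcommand{\cE}{{\cal E}}
\newcommand{\cR}{{\cal R}}
\newcommand{\cP}{{\cal P}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\ev}{\mathrm{ev}}
\newcommand{\lit}{\mathit{lit}}
\newcommand{\Null}{\mathit{Null}}
\newcommand{\Succ}{\mathit{Succ}}
\newcommand{\Pred}{\mathit{Pred}}

\begin{document}
\title{Superposition Modulo a Clausal Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We extend Polarized resolution modulo with superposition. For every
clausal rewrite system, terminating or not, the resulting method is
complete for clauses with equality if and only if the system has the cut
elimination property in the sequent calculus without equality. For
systems with no equations between terms, a variant admits the standard
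redundancy criterion, a predicate and its negation being treated as
unrelated symbols. The clausal presentation $HOL^{\pm}$ of Simple Type
Theory does not have cut elimination for sequents containing its Skolem
symbols. We prove that the method is complete for inputs without these
symbols, once an excluded middle is attached to each positive equation
between predicates, and that this last condition cannot be dropped.
\end{abstract}

\section{Introduction}

In Polarized deduction modulo \cite{stacs}, a theory consists of a set
$\cE$ of equations between terms and of rules that rewrite atomic
propositions. When the rules are clausal \cite{clausal}, each of them can
be read as a {\em one-way clause}: a clause that is resolved on one
literal only, and never against another one-way clause. Together with
unification modulo $\cE$, this gives Polarized resolution modulo. Dowek
proved this method complete exactly when the theory has the cut
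elimination property \cite{polar,BurelDowek} (see also \cite{Hermant}),
and Burel showed that it can be restricted by an order \cite{Burel}.

The method has no rule for equality. Combining it with superposition
\cite{BG} is one of the open problems of Dowek's survey
\cite[Section~5]{survey}. There are two obstacles. The rules need not
decrease in any order, so the theory need not be saturated in the usual
sense. And a single equation can create a contradiction that no rewriting
of the input reveals. For instance, the rules
$$P(x) \lra \neg Q(f(x)) \qquad\qquad Q(g(x)) \lra P(x)$$
have the cut elimination property. They contradict the equation
$f(a) = g(a)$, although this equation contains nothing to rewrite.

We solve this problem for clausal rewrite systems. Our method,
{\em Polarized superposition modulo}, lets an equation superpose into a
clause of the theory, and treats the result as an ordinary clause. No
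inference has all its premises in the theory. We prove the following.

\begin{itemize}
\item The method is complete for clauses with equality if and only if the
rewrite system has the cut elimination property (Theorem~\ref{main}).
This is the property already required without equality. The equations
$\cE$ and the well-order are arbitrary, and negative literals can be
selected, subject to the condition of Definition~\ref{selection}.

\item If cut elimination holds only for sequents without Skolem symbols,
as happens when a theory is put in clausal form \cite{clausal,Gao}, it is
enough to copy into the input the one-way clauses that contain these
symbols (Theorem~\ref{general}).

\item When $\cE$ is empty, the standard superposition calculus, with its
redundancy criterion, can be used instead. A predicate and its negation
must then be encoded as unrelated symbols (Theorem~\ref{standard}).

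\item For Dowek's presentation $HOL^{\pm}$ of Simple Type Theory and
inputs without its Skolem symbols $H_T$, no one-way clause has to be
copied. Equations between individuals, or between functions returning
individuals, require nothing more. Each positive equation between
predicates is supplemented with an excluded middle on one of its sides
(Theorem~\ref{stt}). Without this, the method fails on a form of Cantor's
theorem (Proposition~\ref{cantor}).
\end{itemize}

Ganzinger and Stuber \cite{GS} have combined superposition with
equivalences oriented by the term order. Burel \cite{saturation} uses
saturation in the other direction, to establish cut elimination. The
calculus of Bentkamp et al.\ \cite{BBTV} is specific to higher-order
logic, with extensionality and choice, neither of which is assumed here.

We use several known ideas. Constraints, and the exclusion of
substituted terms from superposition, come from basic paramodulation
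\cite{BGLS,NR}, and the use of plain factoring from \cite{strict}.
Superposition into $\cE$ is a form of the extension rules of \cite{PS}.
Paramodulation with orders that are not reduction orders goes back to
\cite{BGNR,BR}, and Waldmann \cite{Waldmann} measures a clause by the
redexes met in normalizing it, much as we do. Our valuations are
Sch\"utte's semi-valuations \cite{Schutte}, and the model of
Section~\ref{secstt} follows Takahashi, Prawitz and Andrews
\cite{Takahashi,Prawitz,Andrews}.

The step that connects superposition with cut elimination is the
following. We build an algebra of normal forms in which each instance of
a one-way clause either is already true, or has the same atoms as in the
free algebra. Cut elimination is then applied in the free algebra, where
the equations of the input play no part.

\section{Clausal theories and cut elimination}

Languages are countable and many-sorted, with a closed term in each sort.
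A {\em clausal rewrite system} $\cR$ consists of a set $\cE$ of equations
between terms, of negative rules $P \lra_- \fa \vec{x}~D$ and of positive
rules $P \lra_+ \neg \fa \vec{x}~D$. Here $P$ is atomic and $D$ is a
possibly empty disjunction of literals. The corresponding {\em one-way
clauses} are $\underline{\neg P} \vee D$ and $\underline{P} \vee D$. We
call the underlined literal the {\em head} and $D$ the {\em body}.

The relations $\lra_-$ and $\lra_+$ extend to all propositions, the sign
changing under a negation and on the left of an implication. Both may
replace a term by an $\cE$-equal one. We use the sequent calculus of
\cite[Fig.~1]{clausal}. It is the classical calculus with atomic axioms,
where propositions may be rewritten by $\lra_-$ on the left and by
$\lra_+$ on the right. A contraction may rewrite its two copies
differently. A cut on $A$ has premises $\Gamma, B \vdash \Delta$ and
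$\Gamma \vdash C, \Delta$, where $A \lra_-^* B$ and $A \lra_+^* C$.

The system $\cR$ has the {\em cut elimination property} if each provable
sequent has a cut free proof. A problem usually brings its own symbols.
So cut elimination and completeness are always understood in all
extensions of the language by new function and predicate symbols.

The equality symbol does not occur in the one-way clauses, nor in the
definition of cut elimination. It may occur in the input clauses. If
$\cR$ has a predicate $\mathit{Eq}$ intended as equality, the two are
identified by the input clauses $\mathit{Eq}(x,x)$ and
$\neg \mathit{Eq}(x,y) \vee x = y$.

\begin{definition}[Valuation]
Let $A$ be an algebra satisfying $\cE$. A {\em valuation} on $A$ is a set
$V$ of expressions $P(\vec{a})$ and $\neg P(\vec{a})$, with $\vec{a}$ in
$A$, that is
\begin{itemize}
\item {\em consistent}: it contains no complementary pair,
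\item {\em closed}: for each one-way clause $\underline{L} \vee D$ and
each assignment $\theta$ in $A$, if the complement of $L\theta$ is in
$V$, then some literal of $D\theta$ is in $V$.
\end{itemize}
It is {\em total} if it meets every complementary pair.
\end{definition}

Under an assignment, a predicate literal is {\em true} in $(A,V)$ if its
value is in $V$. The literal $s = t$ is true if $s$ and $t$ have the same
value, and $s \neq t$ is true otherwise. A clause is true if it has a true
literal under every assignment. When $V$ is total, $(A,V)$ is just a model
of $\cE$ and of the one-way clauses. A set of clauses is {\em satisfiable
modulo $\cR$} if it is true in such a model.

The {\em equality rules} of sequent calculus are
$$\frac{\Gamma, t = t \vdash \Delta}{\Gamma \vdash \Delta}
\qquad\qquad
\frac{(u/x)\Gamma, t = u \vdash (u/x)\Delta}
     {(t/x)\Gamma, t = u \vdash (t/x)\Delta}$$
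We extend truth to propositions by Kleene's three-valued tables. An atom
is false if its negation is true. Negation exchanges true and false. A
disjunction is true if one member is true, and false if both are false.
The proposition $\fa x~B$ is true if $B$ is true for all values of $x$,
and false if $B$ is false for one. The other connectives and the
existential quantifier are treated by duality.

\begin{proposition}\label{kleene}
Let $V$ be a valuation on $A$. If, under some assignment, all the
propositions of $\Gamma$ are true and all those of $\Delta$ are false,
then $\Gamma \vdash \Delta$ has no cut free proof, even with the equality
rules. If $V$ is total, it has no proof at all.
\end{proposition}

\begin{proof}
By consistency, no proposition is both true and false. By closure and
induction on the definition of rewriting, $\lra_-$ preserves truth and
$\lra_+$ preserves falsity. Hence, if the conclusion of a rule other than
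cut has the stated property, so has one of its premises. For the rules
with an eigenvariable, we assign a witness to this variable. When $V$ is
total, every proposition is true or false, and the argument extends to
the cut rule. \qed
\end{proof}

We write $U$ for the algebra of closed terms modulo $\cE$.

\begin{proposition}\label{extension}
Let $F$ be a set of function symbols that do not occur in $\cE$. Assume
that cut elimination holds for the sequents containing no symbol of $F$.
Then each valuation $V$ on $U$ extends to a two-valued interpretation of
the predicates on $U$ that satisfies all the one-way clauses containing
no symbol of $F$.
\end{proposition}

\begin{proof}
Otherwise, by compactness, finitely many literals of $V$ and finitely
many closed instances of these clauses are propositionally contradictory,
$\cE$-equal atoms being identified. Let $\Gamma$ consist of the atoms of
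the positive literals taken from $V$, and $\Delta$ of the atoms of the
negative ones.

Replace each symbol of $F$ by a new copy. This preserves $\cE$-equalities,
and the closed instances remain instances of the same clauses. Such
instances are provable modulo $\cR$, and $\cE$-equal atoms are provably
equivalent. Thus the renamed sequent $\Gamma \vdash \Delta$ has a proof,
and hence a cut free proof. Interpreting each copy in $U$ like the
original symbol contradicts Proposition~\ref{kleene}. \qed
\end{proof}

\begin{proposition}\label{hintikka}
If, in every extension of the language, each valuation on $U$ is included
in a total one, then $\cR$ has the cut elimination property.
\end{proposition}

\begin{proof}
Let $\Gamma \vdash \Delta$ have no cut free proof. Add infinitely many
constants in each sort and replace the free variables by new constants.
Hintikka's construction extends $\Gamma$ and $\Delta$ to sets $\Gamma^*$
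and $\Delta^*$ of closed propositions, no finite parts of which form a
sequent with a cut free proof. For each proposition, it adds the
components of one premise of the corresponding logical rule, using all
closed terms for $\fa$-left and $\exists$-right and a new constant for
the other quantifier rules. The contraction rules allow us also to add
all closed $\lra_-$-reducts on the left and all closed $\lra_+$-reducts
on the right.

The atoms of $\Gamma^*$ and the negations of the atoms of $\Delta^*$ then
form a valuation on $U$. Extend it to a total one. By induction on
propositions, those of $\Gamma^*$ are true and those of $\Delta^*$ are
false. By Proposition~\ref{kleene}, the sequent has no proof. \qed
\end{proof}

\section{Polarized superposition modulo}

We regard a predicate literal as a term of a new sort $\lit$, built with
one of two unrelated function symbols $P$ and $\neg P$. There are no
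variables of this sort. From now on $U$ includes this sort, so that a
valuation on $U$ is a subset of $U$. We write $\overline{L}$ for the
complement of $L$.

Clauses are multisets of literals, and equations are unordered. The
{\em sides} of $s = t$ and of $s \neq t$ are $s$ and $t$. A predicate
literal is its own only side.

Fix any well-order on $U$, all sorts together, and identify each element
with its ordinal position.

\begin{definition}[Height]
A {\em $U$-term} is a closed term in which the elements of $U$ may occur
as additional constants, called {\em leaves}. The constants of the
language are not leaves. A $U$-term $t$ has a value $\val(t) \in U$. Its
{\em height} is the ordinal defined by $|u| = u$ for a leaf and
$$|f(t_1, \ldots, t_n)| = \sup \big( \{|t_1|, \ldots, |t_n|\} \cup
\{ f(u_1, \ldots, u_n) \mid u_i \leq |t_i| \} \big),$$
where the $u_i$ range over the elements of $U$ of the appropriate sorts.
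\end{definition}

By induction, $\val(t) \leq |t|$. A subterm of $t$ has height at most
$|t|$. Replacing a subterm by a term of smaller or equal height, for
instance by its value, does not increase $|t|$.

If the operations of $U$ are monotone and each result is at least as
large as the arguments, then $|t| = \val(t)$. This is the case for the
usual path orders and Knuth--Bendix orders when $\cE$ is empty. The
eligible sides defined below are then the maximal active sides, as usual
in superposition.

\begin{definition}[Selection]\label{selection}
Fix a set $\cP$ of predicate symbols. A literal $\neg P(\vec{t})$ with
$P \in \cP$ is called {\em $\cP$-negative}, and so is its value. In each
clause outside the theory, at most one literal is {\em selected}. It must
be a disequation or be $\cP$-negative. A clause containing a
$\cP$-negative literal must have a selected literal. The choice is
otherwise arbitrary.

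The {\em active} sides of a clause are those of its selected literal if
it has one, and all its sides otherwise.
\end{definition}

An {\em ordinary clause} $C~[\Phi]$ is a clause with a constraint $\Phi$
on assignments $\theta$ of elements of $U$ to variables. Input clauses
have the trivial constraint. Constraints are conjunctions of the
following conditions on $\theta$.
\begin{itemize}
\item The condition $s \doteq t$ means $\val(s\theta) = \val(t\theta)$.
Between two equations, it is understood side by side.
\item A side $s$ is {\em eligible} if it is active and
$|s\theta| \geq \val(t\theta)$ for every active side $t$ of its clause.
\item The equation $l = r$ is {\em reductive} in $C \vee l = r$ if no
literal is selected, $\val(l\theta) > \val(r\theta)$, and
$\val(l\theta) \geq \val(t\theta)$ for every side $t$ of $C$.
\end{itemize}

\begin{figure}
\noindent\framebox{\parbox{0.97\textwidth}{
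$$\begin{array}{c@{\qquad}l}
\dfrac{C \vee L \qquad D \vee L'}{C \vee D} &
\parbox{6.8cm}{{\bf Resolution}: $L \doteq \overline{L'}$, and $L$ and
$L'$ are eligible.}\\[5mm]
\dfrac{C \vee L \qquad \underline{L'} \vee D}{C \vee D} &
\parbox{6.8cm}{{\bf One-way resolution}: the right premise is a one-way
clause, $L \doteq \overline{L'}$, and $L$ is eligible.}\\[6mm]
\dfrac{C \vee L \vee L'}{C \vee L} &
\parbox{6.8cm}{{\bf Factoring}: no literal is selected, $L$ and $L'$ are
predicate literals or positive equations, $L \doteq L'$, and a side of
$L$ is eligible.}\\[6mm]
\dfrac{C \vee s \neq t}{C} &
\parbox{6.8cm}{{\bf Reflexivity}: $s \doteq t$ and $s$ is eligible.}\\[5mm]
\dfrac{C \vee l = r \qquad D[s]}{C \vee D[r]} &
\parbox{6.8cm}{{\bf Superposition}: $l = r$ is reductive, $s \doteq l$,
and $s$ is a non-variable subterm of an eligible side.}\\[7mm]
\dfrac{C \vee l = r \qquad D[s]}{C \vee D[r]} &
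\parbox{6.8cm}{{\bf Activation}: $D$ is a one-way clause or an equation
of $\cE$, $l = r$ is reductive, $s \doteq l$, and $s$ is any non-variable
subterm of $D$.}
\end{array}$$
}}
\caption{Polarized superposition modulo\label{rules}}
\end{figure}

The rules are given in Fig.~\ref{rules}. Premises are renamed apart, and
are ordinary unless stated otherwise. Every conclusion is ordinary. Its
constraint is the conjunction of the constraints of the premises and of
the conditions of the rule. A {\em refutation} is a derivation of the
empty clause with a solvable constraint.

On an input without equality only the first three rules apply, and we get
a restriction of Polarized resolution modulo.

\begin{proposition}[Soundness]
A set of clauses that has a refutation is unsatisfiable modulo $\cR$.
\end{proposition}

\begin{proof}
Take a model of the set and of $\cR$, and let $h$ be the homomorphism
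from $U$ to this model. By induction on derivations, if $C~[\Phi]$ is
derived and $\theta$ solves $\Phi$, then $C$ holds under $h \circ \theta$.
\qed
\end{proof}

This proof uses only the conditions $\doteq$. The conditions on the order
may therefore be weakened, for instance to a decidable approximation,
without losing soundness or any refutation. If they are not recorded in
the constraints, these are unification problems modulo $\cE$.

The next proposition concerns the rules with all their conditions.

\begin{proposition}\label{invariant}
If $V$ is a valuation on $U$ and the clauses of $S$ are true in $(U,V)$,
then $S$ has no refutation.
\end{proposition}

\begin{proof}
We show that each derived clause has a true literal under each solution
of its constraint. For Resolution this follows from consistency, and for
One-way resolution from closure. Factoring and Reflexivity are immediate.
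In the last two rules, $l = r$ is reductive and thus not true in $U$, so
$C$ contains a true literal. \qed
\end{proof}

Consider the example of the introduction, whose one-way clauses are
$$\underline{\neg P(x)} \vee \neg Q(f(x)) \qquad
\underline{P(x)} \vee Q(f(x))$$
$$\underline{\neg Q(g(x))} \vee P(x) \qquad
\underline{Q(g(x))} \vee \neg P(x).$$
To make a valuation on $U$ total, give a truth value to $Q(f(u))$ if it
has none, give the opposite value to $P(u)$ and $Q(g(u))$, and complete
arbitrarily. By closure, this agrees with the values already given. So
cut elimination holds, by Proposition~\ref{hintikka}.

Now take the input $f(a) = g(a)$, with $f(a) > g(a)$. Apart from the
derivation of $g(a) = g(a)$, the only inferences that can start a
refutation are Activations at $f(x)$. Thus Activation cannot be
restricted to the heads.

\section{Completeness}

Let $\nu : U \ra U$ be idempotent and sort preserving, and be the identity
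on the sort $\lit$. Its image is an algebra $A$, with operations
$f^A(\vec{a}) = \nu(f(\vec{a}))$. The literals over $A$ are elements of
$U$, so any set $V$ of elements of sort $\lit$ defines truth in $(A,V)$.

An assignment $\theta$ in $A$ is {\em pure} for a clause $D$ if the value
in $U$ of every subterm of $D\theta$ is fixed by $\nu$. In this case, each
subterm of $D\theta$ has the same value in $A$ and in $U$.

\begin{definition}[Approximation]
An {\em approximation} for a set of clauses $S$ consists of such a map
$\nu$ and of a valuation $V$ on $U$, such that
\begin{enumerate}
\item the clauses of $S$ are true in $(A,V)$,
\item if $D$ is a one-way clause or an equation of $\cE$, and $\theta$ is
an assignment in $A$ that is not pure for $D$, then a literal of $D\theta$
is true in $(A,V)$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{onA}
In an approximation, $A$ satisfies $\cE$, and the restriction of $V$ to
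$A$ is a valuation on $A$.
\end{proposition}

\begin{proof}
For pure assignments, the equations and the closure condition are
inherited from $U$. For the others we use the second condition. If the
complement of the head is in $V$ then, by consistency, the true literal
belongs to the body. \qed
\end{proof}

We now fix a set $S$ that has no refutation, and build an approximation
for it.

An {\em instance} is obtained as follows. Take a clause $C~[\Phi]$
derived from $S$ and a solution $\theta$ of $\Phi$, and replace some
occurrences of subterms of $C\theta$, possibly none, by their values. The
instance inherits the selected literal of $C$.

Two remarks let us perform inferences directly on instances. First, a
subterm of an instance that is not a leaf comes from a non-variable
subterm of $C$. Second, an active side of maximal height in an instance
comes from a side of $C$ that is eligible under $\theta$, because the
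replacements preserve values and do not increase heights. In each
inference below, the result is then an instance of the conclusion of the
corresponding rule.

The construction will define $\nu$, with $\nu(u) \leq u$, and the set
$V$. We call $u$ {\em reducible} if $\nu(u) \neq u$. To each reducible
$u$, the construction will also attach a $U$-term $r_u$ with $|r_u| < u$.
We first introduce some notions that depend on these data.

The {\em evaluation} of a $U$-term is given by $\ev(u) = u$ for a leaf,
even a reducible one, and
$$\ev(f(t_1, \ldots, t_n)) = \nu(f(\ev(t_1), \ldots, \ev(t_n))).$$
Let $Q(t)$ be the multiset of the elements to which $\nu$ is applied in
this computation. By induction, these elements and $\ev(t)$ are at most
$|t|$. We define a well-order $\sqsubset$ on $U$-terms by comparing first
the heights, then the multisets $Q$, and finally using a fixed
well-order. Notice that, for a leaf $u$,
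\begin{equation}\label{leaf}
t \sqsubset u \quad \mbox{if and only if} \quad |t| < u.
\end{equation}
A $U$-term is {\em proper} if it is not a reducible leaf.

\begin{definition}[Rejection]
The {\em rejected} literals are
\begin{enumerate}
\item[(a)] the predicate literals $L$ such that $\ev(L) \not\in V$,
\item[(b)] the literals $s \neq t$ with $s$, $t$ proper and
$\ev(s) = \ev(t)$,
\item[(c)] the literals $s = t$ with $s$, $t$ proper and
$\ev(s) \neq \ev(t)$,
\item[(d)] the literals $u = t$ with $u$ a reducible leaf, $t$ proper and
$t \sqsubset r_u$.
\end{enumerate}
A clause is rejected if all its literals are.
\end{definition}

For terms of height less than $u$, and for literals with such sides that
are not $\cP$-negative, these notions depend only on the data attached to
the elements less than $u$ that are not $\cP$-negative. We can therefore
proceed by induction on $u$, leaving aside the membership of the
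$\cP$-negative elements in $V$.

A {\em generator} of $u$ is an instance with no selected literal, hence
with no $\cP$-negative literal, of one of the following forms.
\begin{itemize}
\item $C \vee u$, where $u$ has sort $\lit$, and each literal of $C$ is
rejected and has sides of height less than $u$.
\item $C \vee u = r$, where $r$ is proper and $|r| < u$. Each literal of
$C$ either is rejected and has sides of height less than $u$, or has the
form $u = r'$ with $r'$ proper and $r' \sqsubset r$.
\end{itemize}

If $u$ has sort $\lit$, we let $\nu(u) = u$. If it has a generator, we
choose one, $C_u \vee u$, and put $u$ in $V$.

If $u$ has another sort and has a generator, we choose one,
$C_u \vee u = r_u$, with $r_u$ least for $\sqsubset$, and we let
$\nu(u) = \ev(r_u)$. This element is less than $u$. If $u$ has no
generator, we let $\nu(u) = u$.

By induction on $u$, the element $\nu(u)$ is not reducible, as $r_u$ is
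proper. So $\nu$ is idempotent. Each clause $C_u$ is rejected, and its
sides are $\sqsubseteq u$. The literal $u$ of a generator is eligible, and
the equation $u = r_u$ is reductive.

It remains to treat the $\cP$-negative elements. We give some of them a
{\em rank}, which is the least natural number allowed by the following
conditions. The element $u$ has rank $0$ if $\overline{u} \in V$. It has
rank at most $n+1$ if there are a one-way clause $\underline{L} \vee D$
and an assignment $\theta$ in $U$ such that
$\val(L\theta) = \overline{u}$ and the value of each literal of $D\theta$
\begin{itemize}
\item either is $\cP$-negative and has rank at most $n$,
\item or is not $\cP$-negative and is not in $V$.
\end{itemize}
We put in $V$ the $\cP$-negative elements that have no rank. This
completes the construction.

\begin{proposition}\label{norejected}
No instance is rejected.
\end{proposition}

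\begin{proof}
We measure a rejected instance by a pair, ordered lexicographically. The
first component is the multiset of the ranks of $\ev(L)$, for its
$\cP$-negative literals $L$. The second is the multiset of its sides,
ordered by the extension of $\sqsubset$. Let $c$ be a rejected instance of
least measure. It is not empty, as $S$ has no refutation. Let $t$ be its
greatest active side. This side is eligible.

\smallskip
{\em First case: $t$ is not a leaf.} The literal of $t$ is not of type
(d), for in such a literal $u = t$ the side $u$ would be active and
greater than $t$. Choose a subterm $s = f(u_1, \ldots, u_n)$ of $t$ whose
arguments are leaves, and let $u = \val(s)$. We have $Q(s) = \{u\}$ and
$u \leq |s| \leq |t|$.

If $u$ is not reducible, replace $s$ by the leaf $u$. The result is still
an instance. The new side is proper and has the same evaluation. Its
height has not increased, and its multiset $Q$ has lost an element. So we
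have a smaller rejected instance.

If $u$ is reducible, Superposition with the generator of $u$ gives the
instance $C_u \vee c[r_u]$. The side $t[r_u]$ is proper, and it has the
same evaluation as $t$ because $\ev(r_u) = \nu(u) = \ev(s)$. So this
instance is rejected, and the first component of its measure is
unchanged. As $|r_u| < u \leq |s|$, the height of $t[r_u]$ is at most
$|t|$, and $Q(t[r_u])$ is obtained from $Q(t)$ by replacing $u$ with
smaller elements. Thus $t[r_u] \sqsubset t$. The sides of $C_u$ are
$\sqsubseteq u$, and $u \sqsubset t$ by (\ref{leaf}). Again the measure
has decreased.

\smallskip
{\em Second case: $t$ is a leaf $u$.} By (\ref{leaf}), each active side is
$u$ or has height less than $u$. There are four possibilities.

\begin{itemize}
\item The leaf $u$ is a selected predicate literal. As it is rejected, it
has a rank. If this rank is $0$, Resolution with the generator of
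$\overline{u}$ replaces it by $C_{\overline{u}}$. Otherwise, we apply
One-way resolution with the clause and the assignment that give the rank,
and replace each literal of the body by its value. In both cases we get a
rejected instance whose first component is smaller.

\item The leaf $u$ is an active side of a literal $u \neq t'$. As this
literal is rejected, $\ev(t') = u$. Hence $|t'| \geq u$ and $t' = u$.
Reflexivity removes the literal and gives a smaller rejected instance.

\item No literal is selected and $u$ is a predicate literal. If it occurs
twice, Factoring gives a smaller rejected instance. Otherwise $c$ is a
generator of $u$. Then $u \in V$, and $c$ is not rejected.

\item No literal is selected and $u$ is a side of positive equations
$u = t_i$ only. The literal $u = u$ is never rejected, so $|t_i| < u$.
Whether the literal has type (c) or (d), the term $t_i$ is proper. Let $r$
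be the greatest $t_i$. If $u = r$ occurs twice, Factoring gives a smaller
rejected instance. Otherwise $c$ is a generator of $u$. Then $u$ is
reducible and $r_u \sqsubseteq r$, so $u = r$ is not rejected.
\end{itemize}
Every case leads to a contradiction. \qed
\end{proof}

\begin{proposition}\label{approx}
A set of clauses that has no refutation has an approximation.
\end{proposition}

\begin{proof}
We show that the pair $(\nu,V)$ built above is one.

Assume that $u$ and $\overline{u}$ are both in $V$. Neither is
$\cP$-negative, as it would have rank $0$. So both have generators, and
Resolution gives the rejected instance $C_u \vee C_{\overline{u}}$. This
contradicts Proposition~\ref{norejected}. Thus $V$ is consistent.

Let $\underline{L} \vee D$ be a one-way clause and $\theta$ an assignment
in $U$ such that the complement $u$ of $\val(L\theta)$ is in $V$. Assume
that no literal of $D\theta$ has its value in $V$. If $u$ is
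$\cP$-negative, it has a rank, which is impossible. Otherwise, we apply
One-way resolution to the generator of $u$ and replace the literals of
$D\theta$ by their values. This gives a rejected instance. Thus $V$ is
closed, and it is a valuation on $U$.

Now let $\theta$ be an assignment in $A$. For each term $s$, the $U$-term
$s\theta$ is proper, and $\ev(s\theta)$ is its value in $A$. Hence a
literal $L\theta$ is rejected exactly when it is not true in $(A,V)$. If
$C \in S$, then $C\theta$ is an instance, so it has a true literal.

Finally, let $D$ be a one-way clause or an equation of $\cE$ for which
$\theta$ is not pure. Take a minimal subterm $s$ of $D$ such that
$u = \val(s\theta)$ is reducible. It is not a variable. By minimality,
$\ev(s\theta) = \nu(u) = \ev(r_u)$. Activation gives the instance
$C_u \vee D\theta[r_u]$, so some literal of $D\theta[r_u]$ is not
rejected. Its sides are proper and have the same evaluations as those of
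the corresponding literal of $D\theta$. This literal is therefore true.
\qed
\end{proof}

\begin{theorem}\label{general}
Let $\cR$ be a clausal rewrite system and $S$ a set of clauses with
equality. For every well-order and every selection as in
Definition~\ref{selection}, the set $S$ has a refutation in each of the
following cases.
\begin{enumerate}
\item The sequent $\Gamma \vdash$ has a cut free proof modulo $\cR$ with
the equality rules, where $\Gamma$ consists of universal closures of
clauses of $S$.
\item The set $S$ is unsatisfiable modulo $\cR$, and there is a set $F$ of
function symbols, not occurring in $\cE$, such that cut elimination holds
for the sequents containing no symbol of $F$ and $S$ contains a copy of
each one-way clause in which a symbol of $F$ occurs.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume that $S$ has no refutation, and let $(\nu,V)$ be an approximation.
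The first case contradicts Propositions~\ref{onA} and~\ref{kleene}.

In the second case, let $M$ be the interpretation of the predicates on $U$
given by Proposition~\ref{extension}. Since $A$ is a subset of $U$, we may
interpret the predicates on $A$ by restricting $M$. The algebra $A$
satisfies $\cE$, and each literal true in $(A,V)$ holds in this structure.
So the structure satisfies $S$, and in particular the one-way clauses
that contain a symbol of $F$.

Let $D$ be any other one-way clause and $\theta$ an assignment in $A$. If
$\theta$ is pure, the literals of $D\theta$ have the same values in $A$
and in $U$, and one of them holds in $M$. If $\theta$ is not pure, one of
them is true in $(A,V)$. Thus $S$ is satisfiable modulo $\cR$, a
contradiction. \qed
\end{proof}

We call the method {\em complete} if it refutes every set of clauses with
equality that is unsatisfiable modulo $\cR$.

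\begin{theorem}\label{main}
For a clausal rewrite system $\cR$, the following are equivalent.
\begin{enumerate}
\item The system $\cR$ has the cut elimination property.
\item In every extension of the language, Polarized superposition modulo
$\cR$ is complete for all well-orders and all selections as in
Definition~\ref{selection}.
\item In every extension of the language, it is complete for some
well-order and some such selection.
\end{enumerate}
\end{theorem}

\begin{proof}
The implication from 1 to 2 is Theorem~\ref{general} with $F$ empty, and
2 clearly implies 3. Assume 3, and let $V$ be a valuation on $U$. By
Proposition~\ref{invariant}, the closed unit clauses whose values are in
$V$ have no refutation. So they have a model. Pulling its predicates back
along the homomorphism from $U$ gives a total valuation that includes
$V$. We conclude with Proposition~\ref{hintikka}. \qed
\end{proof}

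\section{Simplification}

The rules of Fig.~\ref{rules} never delete a clause. When $\cE$ is empty,
an approximation can also be obtained from the standard superposition
calculus, with its redundancy criterion.

We add a constant $\top$ of sort $\lit$ and write each predicate literal
$L$, of either sign, as the positive equation $L = \top$. The symbols $P$
and $\neg P$ remain unrelated, so the clause $P \vee \neg P$ is no longer
a tautology. We consider only clauses in which each equation of sort
$\lit$ has $\top$ as a side. Clauses carry no constraints, and $\succ$ is
a reduction order, total on closed terms, in which $\top$ is least.

We use the theorem of Bachmair and Ganzinger \cite{BG,NR} in the
following form. Let $N$ be saturated up to redundancy under superposition,
equality resolution and equality factoring, with selection, and assume
that $N$ does not contain the empty clause. Then there is a convergent
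set $\rho$ of closed rewrite rules such that
\begin{itemize}
\item the closed terms modulo $\rho$ form a model $I$ of $N$,
\item for each rule $l \ra r$ of $\rho$, some clause of $N$ with no
selected literal has a closed instance $C \vee l = r$, in which
$l \succ r$, the literal $l = r$ is strictly maximal, and $C$ is false
in $I$.
\end{itemize}

We add Resolution, One-way resolution and Activation to this calculus,
now with most general unifiers. Their ordinary premises are restricted
like the left premise of a superposition: no literal is selected and, in
some closed instance, the equation used is strictly maximal and is used
from its greater side. We say that $N$ is {\em saturated modulo $\cR$} if
it is saturated up to redundancy in the standard sense and entails the
conclusions of these three rules. Entailment refers to the equational
encoding, without $\cR$.

\begin{theorem}\label{standard}
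Let $\cR$ be a clausal rewrite system with $\cE$ empty and with the cut
elimination property. If $N$ is saturated modulo $\cR$, does not contain
the empty clause and entails the encoding of $S$, then $S$ is satisfiable
modulo $\cR$.
\end{theorem}

\begin{proof}
Let $\nu$ map a term to its $\rho$-normal form, and be the identity on the
sort $\lit$. Let $V$ be the set of closed predicate literals true in $I$.
The clauses of $S$ are true in $(A,V)$. An element $L$ of $V$ whose
arguments are normal is the left-hand side of a rule $L \ra \top$.

If $V$ contained a complementary pair, it would contain one with normal
arguments. Resolution between the clauses that generate the two rules
would then have a conclusion false in $I$. So $V$ is consistent.

Let $D$ be a one-way clause and $\theta$ an assignment of normal forms
that is not pure. The left-hand side of a rule, generated by
$C \vee l = r$, occurs in $D\theta$ at a non-variable position of $D$. By
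Activation, $C \vee D\theta[r]$ is true in $I$. Hence so is $D\theta$.

To prove that $V$ is closed, we may normalize the assignment, since this
does not change truth in $I$. If the assignment is not pure, we use the
previous paragraph and consistency. If it is pure and the complement of
the head is in $V$, this complement is the left-hand side of a rule.
One-way resolution then shows that the body is true.

Thus $(\nu,V)$ is an approximation for $S$. We conclude as in the proof of
Theorem~\ref{general}, with $F$ empty. \qed
\end{proof}

In a fair run, the persistent clauses entail all the clauses ever present
and are saturated modulo $\cR$. So such a run derives the empty clause
from any unsatisfiable input, even if it uses demodulation, subsumption
and the other deletions allowed by the standard criterion.

\section{Simple Type Theory with equality}\label{secstt}

We recall the theory $HOL^{\pm}$ of \cite{clausal}. Its sorts are the
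simple types over $\iota$ and $o$. It has application symbols, written by
juxtaposition, and a predicate $\varepsilon$ on $o$. Its constants are the
typed combinators $K$ and $S$, the constants $\dot{\vee}$, $\dot{\neg}$
and $\dot{\fa}_T$ of their usual sorts, and $0 : \iota$,
$\Succ, \Pred : \iota \ra \iota$ and $\Null : \iota \ra o$. For each sort
$T$, a unary function symbol $H_T$ maps $T \ra o$ to $T$. The equations
are
$$K~x~y = x \qquad S~x~y~z = x~z~(y~z) \qquad \Pred~(\Succ~x) = x.$$
Read from left to right, they form an orthogonal, hence confluent, system.
The one-way clauses are
$$\begin{array}{l@{\qquad\qquad}l}
\underline{\neg \varepsilon(x~\dot{\vee}~y)} \vee \varepsilon(x) \vee
\varepsilon(y) &
\underline{\varepsilon(x~\dot{\vee}~y)} \vee \neg \varepsilon(x)\\[1mm]
& \underline{\varepsilon(x~\dot{\vee}~y)} \vee \neg \varepsilon(y)\\[1mm]
\underline{\neg \varepsilon(\dot{\neg}~x)} \vee \neg \varepsilon(x) &
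\underline{\varepsilon(\dot{\neg}~x)} \vee \varepsilon(x)\\[1mm]
\underline{\neg \varepsilon(\dot{\fa}_T~x)} \vee \varepsilon(x~y) &
\underline{\varepsilon(\dot{\fa}_T~x)} \vee \neg \varepsilon(x~H_T(x))\\[1mm]
\underline{\neg \varepsilon(\Null~(\Succ~x))} &
\underline{\varepsilon(\Null~0)}
\end{array}$$

Cut elimination fails for some sequents containing $H_T$ \cite{clausal},
so Theorem~\ref{main} does not give completeness. We show that the
clauses containing $H_T$ can nevertheless remain one-way.

\begin{definition}
A {\em predicate sort} is a sort $T_1 \ra \cdots \ra T_n \ra o$, with
$n \geq 0$. For a set of clauses $\Sigma$, the set $\Sigma^{\circ}$
consists of the clauses obtained from those of $\Sigma$ by replacing any
number of positive equations $s = t$ of predicate sort, possibly none, by
$$\varepsilon(s~z_1 \ldots z_n) \vee \neg \varepsilon(s~z_1 \ldots z_n).$$
The side $s$ is chosen once for each equation, and each equation has its
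own new variables $z_i$.
\end{definition}

The added clauses are tautologies. If $\Sigma$ has no positive equation of
predicate sort, then $\Sigma^{\circ} = \Sigma$.

\begin{theorem}\label{stt}
Let $\Sigma$ be a set of clauses with equality in which no symbol $H_T$
occurs. For every well-order and every selection as in
Definition~\ref{selection}, the set $\Sigma$ is unsatisfiable modulo
$HOL^{\pm}$ if and only if $\Sigma^{\circ}$ has a refutation.
\end{theorem}

\begin{proof}
One direction is soundness. For the other, let $(\nu,V)$ be an
approximation for $\Sigma^{\circ}$. By Proposition~\ref{onA}, the algebra
$A$ satisfies the equations and $V$ is a valuation on it. We build a model
of $\Sigma$.

\smallskip
{\em In $A$, the element $0$ is not a successor.} Assume $0 = \Succ~a$,
and consider the two clauses for $\Null$, with $a$ assigned to $x$. If the
assignment is pure for both, then $0 = \Succ~a$ holds in $U$, which
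contradicts confluence. Otherwise, the head of one of them is in $V$. In
$A$ it is the complement of the head of the other, whose body is empty.
This contradicts closure.

\smallskip
{\em The domains.} We define sets $D_T$ and maps $\pi : D_T \ra A_T$ by
induction on $T$.
\begin{itemize}
\item $D_\iota = A_\iota$, and $\pi$ is the identity.
\item $D_o$ is the set of pairs $(a,v) \in A_o \times \{0,1\}$ such that
$v = 1$ if $\varepsilon(a) \in V$, and $v = 0$ if
$\neg \varepsilon(a) \in V$.
\item $D_{T \ra T'}$ is the set of pairs $(a,G)$, with
$a \in A_{T \ra T'}$ and $G : D_T \ra D_{T'}$, such that
$\pi(G(d)) = a~\pi(d)$ for all $d$.
\end{itemize}
In the last two cases $\pi$ is the first projection. By consistency and
induction on $T$, it is surjective. We interpret application by
$(a,G)~d = G(d)$, and let $\varepsilon$ hold of $(a,v)$ when $v = 1$.

Let $G$ be an $n$-ary function on these domains such that
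$\pi(G(d_1, \ldots, d_n)) = a~\pi(d_1) \ldots \pi(d_n)$. By currying, we
get an element above $a$ that acts as $G$. We use this to interpret the
constants.

\smallskip
{\em The symbols.} For $K$ and $S$ we take the functions given by their
equations.

For $\dot{\vee}$, $\dot{\neg}$ and $\dot{\fa}_T$, the first component of
the result is imposed, and we take the usual truth value as second
component. We must check that this pair is in $D_o$. For the connectives,
this is closure under their five clauses. For the quantifier, let
$a = \pi(d)$. If $\varepsilon(\dot{\fa}_T~a) \in V$, then
$\varepsilon(a~b) \in V$ for all $b$, so $\varepsilon(d~e)$ holds for all
$e$. If $\neg \varepsilon(\dot{\fa}_T~a) \in V$, then
$\neg \varepsilon(a~H_T(a)) \in V$, so $\varepsilon(d~e)$ fails for any
$e$ above $H_T(a)$.

We give $\Null~a$ the truth value $1$ exactly when $a = 0$ or
$\varepsilon(\Null~a) \in V$. By closure, $V$ contains neither
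$\neg \varepsilon(\Null~0)$ nor any $\varepsilon(\Null~(\Succ~a))$. As $0$
is not a successor, this defines elements of $D_o$ and satisfies the two
clauses for $\Null$.

We let $H_T(d)$ be an element $e$ such that $\varepsilon(d~e)$ fails, if
there is one, and any element otherwise. For each remaining function
symbol or constant $f$, we let $f(\vec{d})$ be any element above
$f^A(\pi(\vec{d}))$. Each remaining predicate $P$ holds of $\vec{d}$ when
$P(\pi(\vec{d})) \in V$.

The map $\pi$ commutes with all the function symbols except possibly the
$H_T$. As it is the identity on $\iota$, the equation for $\Pred$ holds.
So $D$ is a model of $HOL^{\pm}$.

\smallskip
{\em The input clauses.} Call $a \in A_T$ {\em determined} if $T$ is not a
predicate sort, or if $V$ contains $\varepsilon(a~\vec{b})$ or its
negation for every full list of arguments $\vec{b}$. A determined element
has exactly one preimage under $\pi$. This is clear for $\iota$ and $o$.
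For an arrow sort, each $a~\pi(d)$ is determined, so by induction there is
only one possible function $G$.

Let $C \in \Sigma$ and let $\theta$ be an assignment in $D$. We claim that,
under $\pi \circ \theta$, the clause $C$ has a literal true in $(A,V)$
that is a predicate literal, a disequation, or an equation whose common
value is determined. Otherwise, each true literal of $C$ is an equation
$s = t$ of predicate sort, and we can assign values to its variables
$\vec{z}$ so that neither $\varepsilon(s~\vec{z})$ nor its negation is
true. The clause of $\Sigma^{\circ}$ in which exactly these equations are
replaced would then have no true literal.

The literal given by the claim holds in $D$ under $\theta$. For a
predicate literal, this follows from the definition of $D$. For a
disequation, the two sides have different images under $\pi$. For an
equation, both sides are the unique preimage of the same element. Thus $D$
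satisfies $\Sigma$. \qed
\end{proof}

The set $\Sigma^{\circ}$ cannot be replaced by $\Sigma$ in this theorem.
Let $q : o \ra o \ra o$ and $f : (o \ra o) \ra o$ be new constants.

\begin{proposition}\label{cantor}
The two clauses
$$\varepsilon(q~x~x) \qquad\qquad
\neg \varepsilon(q~(f~X)~(f~Y)) \vee X~z = Y~z$$
are unsatisfiable modulo $HOL^{\pm}$. They have no refutation with the
rules of Fig.~\ref{rules}, whatever the well-order and the selection.
\end{proposition}

\begin{proof}
In a model, the combinators provide an element $d$ of sort $o \ra o$ such
that $\varepsilon(d~x)$ holds if and only if, for some $X$,
$\varepsilon(q~x~(f~X))$ holds and $\varepsilon(X~x)$ does not. Let
$c = f~d$. If $\varepsilon(d~c)$ failed, then $X = d$ would show that it
holds. So it holds, with some witness $X$. The second clause gives
$d~c = X~c$, while $\varepsilon(X~c)$ fails. This is a contradiction.

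Now let $V$ consist of the literals $\varepsilon(q~u~u)$, and of the
literals $\neg \varepsilon(q~u~v)$ with $u \neq v$ in $U$. By confluence,
$q~u~v$ determines $u$ and $v$, and it is not the value of a term headed
by $\dot{\vee}$, $\dot{\neg}$, $\dot{\fa}_T$ or $\Null$. So $V$ is a
valuation on $U$. By confluence again, $f~X$ determines $X$. Hence both
clauses are true in $(U,V)$, and Proposition~\ref{invariant} applies. \qed
\end{proof}

This example separates two forms of cut elimination. For inputs without
the symbols $H_T$ and without equality, the restricted cut elimination
theorem of \cite{clausal} is enough for completeness. With equality it is
no longer enough, even for such inputs, whereas by Theorem~\ref{main} cut
elimination for all sequents is enough in every clausal theory.

\end{document}
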